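# Exact Stability Thresholds for LLM Inference and AI Agents under General Batch Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LLM server limits both the tokens and the requests in a batch, and the time a batch takes depends on its contents. Dai, Deng, Li and Peng determined the maximal throughput when there is only a token limit, the time depends only on the token count, and lengths are bounded. We remove all three restrictions. For every length distribution, and every batch model in which dropping a request keeps a batch feasible and does not slow it down, we identify a number $\tau^*$ such that arrival rate $\lambda$ can be sustained if and only if $\lambda\tau^*<1$. One algorithm, the *sweep*, is stable throughout this range without knowing the arrival rate, the length distribution or any decode length. The result extends to agent workloads on server networks with cycles. For the batch size constraint, we answer an open question of Dai et al.: no algorithm stabilizes their whole convex hull. We give the true threshold as a compact linear program and bound its distance from the hull. Work-conserving algorithms always attain more than half of this threshold, and the constant one half is best possible.

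**Keywords:** LLM inference, stability region, batch size constraint, non-clairvoyant scheduling, AI agents

## 1 Introduction

A large language model (LLM) answers a request by reading its prompt (*prefill*) and then producing one output token per iteration (*decode*). A server gains efficiency by placing tokens from many requests in each iteration. The scheduling algorithm chooses these tokens, and its choices determine how much traffic the server can carry.

Dai, Deng, Li and Peng (2025), henceforth DDLP, formulated this problem as a queue. Their main theorem concerns bounded requests with mean prefill and decode lengths $m_p$ and $m_d$. A batch holds $b\le b_{\max}$ tokens and takes a time $t_b$ that is a staircase function of $b$. They prove that the critical arrival rate solves $\lambda(m_p+m_d)=b_{\max}/t_{b_{\max}}$, and that work-conserving algorithms are stable below it.

DDLP also identify three settings that their theorem does not reach:

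1. If a batch may hold at most $k_{\max}$ requests, work conservation can fail. They obtain only an outer bound on the stability region, a convex hull, and ask whether an adaptive algorithm attains it.
2. If attention costs matter, the batch time depends on the composition of the batch. They leave this case open.
3. If requests move between servers along cycles, work conservation can fail again.

These settings lead to one question.

> *When filling the batch is no longer enough, what is the exact capacity, and can it be reached without knowing the workload?*

We answer it in all three settings. The algorithm works in rounds. In each round it prefills every waiting prompt and produces one token for every decoding request, packing this work into batches as well as it can. All the work of a round is visible when the round begins, so nothing has to be predicted or learned.

**Table 1.** Single-server results.

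| Result | Batch limits | Batch time | Lengths | Conclusion |
|---|---|---|---|---|
| DDLP, Theorem 1 | tokens | staircase | bounded | exact off the boundary |
| DDLP, Section 6 | tokens and requests | staircase | bounded | necessary condition |
| Theorem 1 below | general | general | arbitrary | necessary and sufficient |

The contributions are as follows.

- **The exact threshold** for general batch models and arbitrary length distributions, including the critical case (Theorem 1). The sweep attains it, so knowing decode lengths does not increase throughput.
- **The cost of work conservation.** Under a batch size constraint it loses less than a factor of two, and this is tight. Without the constraint, the conclusion of DDLP needs only finite means (Theorem 2).
- **Agent workloads.** The threshold and the algorithm extend to arbitrary hidden call graphs and cyclic routing (Theorem 3).
- **The convex hull question.** The hull is not attainable in general. We give a linear program for the true threshold, closed forms in two regimes, and a nearly sharp bound on the error of the hull (Section 6).

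### 1.1 Background

**Stability of LLM inference.** Bari et al. (2025) prove throughput optimality of their RAD scheduler for a specific tile-level model of the GPU. Ao et al. (2025) take batch times linear in the KV cache size and advance requests using thresholds set from the arrival rates. Lin et al. (2026) cap the number of concurrent requests, fix the chunk size, and obtain optimality in a many-GPU limit. To our knowledge, the exact threshold under both batch limits with free chunking was not known, even for staircase times.

Nie et al. (2026), Dong and Cao (2026) and Li et al. (2026), like Ao et al., limit the total KV cache memory. That constraint is absent from the model of DDLP and from ours, so their results and ours are not comparable.

**Scheduling in rounds.** Serving a gated backlog by an optimal static schedule is an established idea. It appears in the adaptive batching of Armony and Bambos (2003) and the evacuation times of Georgiadis et al. (2015), and it is related to the saturation rule of Baccelli and Foss (1995). Planning the evacuation of whole LLM requests, however, calls for information about their decode lengths. We therefore advance each request by one stage per round, as frame-based packet protocols do (e.g., Kesselheim, 2012).

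The resulting round lengths obey a nonlinear recursion with unbounded memory. Our main technical step is to control this recursion with infinitely many task types and only first moments. For finite networks, other maximally stable policies include back-pressure (Tassiulas and Ephremides, 1992) and proportional scheduling (Walton, 2014).

**Packing.** With constant batch times, planning a round is bin packing with splittable items and cardinality constraints (Chung et al., 2006; Epstein et al., 2012). Our factor of two parallels the analysis of Next Fit by Epstein and van Stee (2011). We also use configuration and arc-flow linear programs (Gilmore and Gomory, 1961; Valério de Carvalho, 1999) and the sliding-window idea of Kling et al. (2017).

## 2 LLM Inference Setup

### 2.1 Requests and batches

A request has $v_p\ge1$ prefill tokens followed by $v_d\ge1$ decode tokens, and they must be processed in order. A *piece* is a run of consecutive tokens that starts at the first unprocessed token of a request. It is either a run of prefill tokens or a single decode token. A piece is described by its phase, its first position and its size.

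A *batch* is a nonempty collection of pieces from distinct requests. Its *token load* $b$ is the sum of their sizes. The server runs one batch at a time, without interruption.

### 2.2 Batch processing time

Whether a batch $\mathcal B$ is feasible, and the number of time slots $T(\mathcal B)\in\{1,2,\dots\}$ that it takes, may depend on the descriptions of all its pieces.

**Assumption 1 (Batch model).** Every batch of one token is feasible. No feasible batch has more than $k_{\max}<\infty$ pieces. Deleting a piece from a feasible batch with at least two pieces gives a feasible batch that takes no longer.

Two examples from DDLP will recur.

- In the **token-count model**, a batch is feasible if it has at most $b_{\max}$ tokens and at most $k_{\max}\le b_{\max}$ pieces. It takes time $t_b$, which is nondecreasing in $b$. Taking $k_{\max}=b_{\max}$ removes the batch size constraint. The **staircase model** is the case
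$$t_b=c+a\lceil b/b_0\rceil,\qquad a,c\ge0,\qquad b_0\mid b_{\max}. \tag{1}$$
- In the **attention model**, pieces with first positions $l_i$ and sizes $x_i$ take time
$$T=c+\sum_i\big(a_1x_i+a_2x_i^2+a_3x_i(l_i-1)\big), \tag{2}$$
with nonnegative coefficients and the same two limits.

Assumption 1 also allows the maximum of a compute time and a memory-transfer time, or padding to the longest context in the batch.

## 3 Stochastic Modeling and the Sweep Algorithm

### 3.1 Queueing model

In slot $n=1,2,\dots$, $A_n$ requests arrive, and they can be served from slot $n+1$ on. The $A_n$ are i.i.d. with mean $\lambda\in(0,\infty)$. We assume $\mathbb P(A_1=0)>0$, since otherwise the system could never be empty. The pairs $(v_p,v_d)$ are i.i.d. and independent of the arrivals. Their joint law is arbitrary, with means $m_p,m_d\le\infty$.

A *scheduling algorithm* may idle, randomize and use the whole past. It may know all the distributions and see both lengths of a request on arrival, but it cannot see future arrivals.

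The system starts empty. Let $|X(n)|$ be the number of unfinished tokens at the end of slot $n$, including that slot's arrivals, and let
$$\sigma=\inf\{n\ge1:|X(n)|=0\}.$$
An algorithm is **stable** if $\mathbb E\sigma<\infty$. For a Markovian algorithm, this is positive recurrence of the chain on the states reachable from the empty state.

### 3.2 Tasks and prices

We divide a request into $1+v_d$ *tasks*: its entire prefill, and each of its decode tokens. The *type* of a prefill task records the prompt length. The type of a decode task records the token's position. Let $\mathcal E$ be the countable set of types, and let $\mathbf 1_e$ be the unit vector of type $e$.

A *task vector* is a finitely supported $u\in\mathbb Z_+^{\mathcal E}$. Let $F(u)$ be the least time needed to complete $u_e$ tasks of each type $e$, when they belong to distinct requests and are all available at the start. Then $F$ is nondecreasing by Assumption 1, and subadditive because schedules can be concatenated. Put
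$$w_e=F(\mathbf 1_e)\in[1,\infty),\qquad \|z\|=\sum_e w_e|z_e|.$$

A *price* is a vector $y\in\mathbb R_+^{\mathcal E}$ such that $y\cdot u\le F(u)$ for every task vector $u$. Let $\nu_e$ be the expected number of type-$e$ tasks in one request. For $z\ge0$, define
$$\Phi(z)=\sup_{y\text{ a price}}y\cdot z,\qquad \tau^*=\Phi(\nu). \tag{3}$$
Lemma 7 in Appendix A shows that, for finitely supported $z$,
$$\Phi(z)=\lim_{n\to\infty}F(\lceil nz\rceil)/n. \tag{4}$$
Thus $\tau^*$ is the server time per request of an ideal planner who knows every task in advance and may ignore the order of tasks within a request.

### 3.3 A throughput-optimal algorithm

The *current task* of a request is its first unfinished task.

**Definition (Sweep algorithm).** Time is divided into rounds. At the start of a round, let $u$ count the current tasks of all requests present. If $u=0$, the round is one idle slot. Otherwise the server runs a schedule, determined by $u$, that completes exactly these tasks. New arrivals and newly available tasks wait for the next round. The length $G(u)$ of the schedule must satisfy
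$$G(u)\le F(u)+\kappa\sum_{e:\,u_e>0}w_e \tag{5}$$
for a constant $\kappa$ that does not depend on $u$.

Shortest schedules give $\kappa=0$. The slack in (5) permits the polynomial-time implementation of Section 6.1. A sweep uses only the batch model, the prompt lengths and the current token positions.

**Theorem 1.** *Let Assumption 1 hold, and let the law of $(v_p,v_d)$ be arbitrary.*

*(a) **(Instability.)** If $\lambda\tau^*\ge1$, no scheduling algorithm is stable. If $\lambda\tau^*>1$, then under every algorithm $\liminf_n|X(n)|/n>0$ almost surely.*

*(b) **(Stability.)** If $\lambda\tau^*<1$, every sweep algorithm is stable.*

The theorem has three consequences.

1. **Predictions do not add capacity.** Part (a) covers algorithms that know each decode length, while the sweep knows none.
2. **Capacity is a static quantity.** It depends on the workload only through $\nu$.
3. **Capacity can be certified.** Any price bounds $\tau^*$ from below, and any packing bounds it from above.

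**Example.** Take the attention model (2) with $k_{\max}=b_{\max}$ and $2a_2\ge a_3$. With $v=v_p+v_d$,
$$\tau^*=\Big(\frac c{b_{\max}}+a_1+a_2\Big)\mathbb E v+\frac{a_3}2\,\mathbb E[v(v-1)].$$
To see this, charge $c/b_{\max}+a_1+a_2+a_3(l-1)$ for a token at position $l$. Since $a_2x+a_3x(x-1)/2\le a_2x^2$, no batch is charged more than its duration, so the charges define a price. Running $b_{\max}$ identical tasks together, one token each per batch, takes exactly the time charged. Hence this price dominates every other price.

*Proof sketch of Theorem 1.* The server completes at most one unit of price per slot, which gives (a). For (b), let $L_r$ be the length of round $r$, and let $\nu_j$ be the contribution of a request's $j$th task to $\nu$. Requests that arrive in round $r-j$ perform their $j$th task in round $r$. Up to noise,
$$L_r\approx\Phi\Big(\lambda\sum_{j\ge1}L_{r-j}\nu_j\Big)\le\lambda\tau^*\sup_{j\ge1}L_{r-j}.$$
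So the round lengths contract, even if individual rounds have a poor mix of tasks. To handle the noise and the unbounded memory, we track a geometrically discounted maximum of past round lengths. Appendix A gives the full proof.

## 4 The Cost of Work Conservation

Consider the staircase model with $m_p,m_d<\infty$. From here on, write $k=k_{\max}$ and $\bar t=t_{b_{\max}}$.

Call an algorithm *work-conserving* if, whenever the server is free and a request is present, it starts a batch to which no further token can feasibly be added. For $k=b_{\max}$, this is the notion used in Appendix C of DDLP. Orca and Sarathi-Serve, as DDLP model them, are of this kind. Define
$$\alpha=\frac{\bar t}{b_{\max}},\qquad \beta=\frac1k\max_{k\le b\le b_{\max}}(t_b-\alpha b),\qquad \tau_{\rm wc}=\alpha(m_p+m_d)+\beta(1+m_d).$$

**Theorem 2.**

*(a) Every work-conserving algorithm is stable if $\lambda\tau_{\rm wc}<1$. Moreover $\tau_{\rm wc}<2\tau^*$. If $k=b_{\max}$, then $\tau_{\rm wc}=\tau^*=(m_p+m_d)\bar t/b_{\max}$.*

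*(b) For every $\varepsilon>0$ there is a staircase model with deterministic lengths in which no work-conserving algorithm is stable when $\lambda\tau^*\ge\frac12+\varepsilon$.*

The case $k=b_{\max}$ recovers the threshold of DDLP from first moments alone. Their Appendix C already avoids any condition on the service order, but its Lyapunov function uses the second moment of $v_d$. Part (b) turns the failure that they observed experimentally into a sharp bound for the whole class. The proof is in Appendix B.

## 5 Exact Throughput for AI-Agent Workloads

Consider servers $q=1,\dots,Q$, each with its own batch model satisfying Assumption 1. A request is now a finite nonempty set of LLM calls with an acyclic precedence relation. Each call has a server and two lengths, and it becomes available when its predecessors finish.

Requests arrive as in Section 3.1 and are i.i.d. with an arbitrary law. A request may fork, join and revisit servers an unbounded number of times, so the routing graph on the servers may have cycles.

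Let $\Phi_q$ be the function (3) for server $q$, and let $\nu^q$ count the expected tasks of one request at that server. Put
$$\tau^*_{\rm net}=\max_q\Phi_q(\nu^q).$$
In a *synchronized sweep*, all servers begin a round together. Each completes the tasks available to it at that moment, using a schedule that satisfies (5). The round ends when all have finished, and an empty round lasts one slot. The algorithm sees a call only when it becomes available.

**Theorem 3.** *Both parts of Theorem 1 hold for the network, with $\tau^*_{\rm net}$ in place of $\tau^*$ and synchronized sweeps in place of sweeps.*

The proof is in Appendix A. The per-server load conditions are therefore exact for every topology, including the Rybko–Stolyar network in which DDLP show that work conservation can fail. The only coordination needed is the signal that ends a round.

## 6 The Maximal Batch Size Constraint

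In the token-count model only the size of a task matters, and a decode task is equivalent to a prompt of length one. By (4), the same holds for $\Phi$. (For infinite support, truncate and use (10) in Appendix A.) We may thus index types by size. If $\mu$ is the law of $v_p$, then
$$\tau^*=\Phi(\mu+m_d\mathbf 1_1).$$
The decode length enters only through its mean. We assume finite means throughout this section.

### 6.1 A compact linear program

Suppose there are $u_p$ tasks of size $p$, for $p\le\bar p$. Let $f_{p,x}$ count the pieces of size $x$ cut from tasks with $p$ tokens left, where $1\le x\le\min(p,b_{\max})$ and $p\le \bar p$. Let $g_{i,b,x}$ count the batches whose first $i$ pieces hold $b$ tokens and whose next piece has size $x$, where $0\le i<k$, $b\ge0$, $x\ge1$ and $b+x\le b_{\max}$. Variables outside these ranges are zero, and $t_0=0$. Define
$$
\begin{aligned}
\Lambda(u)=\min_{f,g\ge0}\ &\sum_{i,b,x}(t_{b+x}-t_b)\,g_{i,b,x}\\
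\text{subject to }\ &\textstyle\sum_xf_{p,x}=u_p+\sum_xf_{p+x,x} &&(1\le p\le\bar p),\\
&\textstyle\sum_xg_{i,b,x}\le\sum_xg_{i-1,b-x,x} &&((i,b)\ne(0,0)),\\
&\textstyle\sum_pf_{p,x}\le\sum_{i,b}g_{i,b,x} &&(1\le x\le b_{\max}).
\end{aligned}
$$

**Proposition 4.** *In the token-count model, a schedule satisfying (5) can be computed in time polynomial in $b_{\max}$, $\bar p$, $\log\bar t$ and the number of tasks. If $v_p$ is bounded, then $\tau^*=\Lambda(\mu+m_d\mathbf 1_1)$.*

The proof is in Appendix C. With Theorem 1, this gives an efficient adaptive algorithm that is stable at every load that can be stabilized.

### 6.2 The convex hull is not attainable

Take the staircase model with $2\le k\le b_0$, and put $s=b_0-k+1$. The hull of DDLP is generated by the origin and the token rates of four batch shapes.

| Shape | Prefill tokens | Decode tokens | Time |
|---|---|---|---|
| $\mathsf A$ | $b_{\max}$ | $0$ | $\bar t$ |
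| $\mathsf B$ | $b_{\max}-k+1$ | $k-1$ | $\bar t$ |
| $\mathsf C$ | $s$ | $k-1$ | $t_1$ |
| $\mathsf D$ | $0$ | $k$ | $t_1$ |

Let $\tau_H$ be the least total time of a nonnegative combination of these shapes that carries at least $m_p$ prefill tokens and $m_d$ decode tokens. Shape $\mathsf A$ has the largest prefill rate and $\mathsf D$ the largest decode rate, so the hull is downward closed. Hence $(\lambda m_p,\lambda m_d)$ lies in the hull exactly when $\lambda\tau_H\le1$.

We will use the condition
$$t_1\lceil b_0/s\rceil\le ak\quad\text{or}\quad b_{\max}=b_0. \tag{6}$$

**Theorem 5.**

*(a) If $(k-1)(m_p+m_d)\ge b_{\max}(1+m_d)$, then $\tau^*=(m_p+m_d)\bar t/b_{\max}$.*

*(b) Under (6),*
$$\tau^*\ge\frac{t_1}k\Big(m_d+\mathbb E\lceil v_p/s\rceil\Big),$$
*with equality if $m_d\ge(k-1)\,\mathbb E\lceil v_p/s\rceil$.*

*(c) In all cases, $\tau_H\le\tau^*\le\tau_H+t_1/(k-1)$.*

**Corollary 6.** *Assume (6) and $m_d\ge(k-1)m_p/s$. Then $\tau_H=t_1(m_d+m_p/s)/k$ and*
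$$\tau^*-\tau_H\ge\frac{t_1}k\,\mathbb E\Big[\Big\lceil\frac{v_p}s\Big\rceil-\frac{v_p}s\Big].$$
*We have $\tau^*=\tau_H$ if and only if $s$ divides $v_p$ almost surely. Otherwise, every $\lambda\in(1/\tau^*,1/\tau_H)$ gives an interior point of the hull at which every algorithm diverges.*

Both results are proved in Appendix D.

### 6.3 Discussion

The CodeLlama-34B configuration of DDLP has $b_0=128$, $k=100$, $a=35.47$ ms and $t_1=46.75$ ms. Then $s=29$ and (6) holds. Their experiment uses $v_p=290$ and $v_d=990$. Since $29$ divides $290$, it has $\tau^*=\tau_H=467.5$ ms.

If the prompt length is instead $289$ or $291$ with equal probability, the means are unchanged but $\tau^*>467.7$ ms. So no region in the $(\lambda m_p,\lambda m_d)$ plane describes stability exactly. The gap is larger for short requests: with $v_p=1$ and $v_d=4$, the hull overstates the capacity by more than 23%.

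For long outputs the hull is a good approximation. Since $\tau_H\ge t_1m_d/k$, Theorem 5(c) gives
$$\frac{\tau^*}{\tau_H}\le1+\frac k{(k-1)m_d}.$$
Under (6), Corollary 6 with $v_p=1$ shows that the additive error in Theorem 5(c) is sharp up to the factor $(1-1/k)(1-1/s)$.

## 7 Future Directions and Conclusion

The capacity of an LLM server, or of a network of them, is the value of a static packing problem. It is attained by repeatedly packing the work that is currently visible. Three questions remain.

- **Latency.** A sweep gives each request one decode token per round, and rounds grow long near capacity. We make no latency claim.
- **Memory.** As in DDLP, a request left out of a batch keeps its KV cache at no cost. A cap on resident requests or total memory is not covered.
- **Computation.** Theorem 1 holds for every batch model, but we have given a polynomial-time sweep only for token-count models.

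## Appendix A. Proofs of Theorems 1 and 3

### A.1 Properties of prices

Every price satisfies $y\le w$. The vector $w/k_{\max}$ is itself a price. Indeed, in any schedule, the batches that contain a given type-$e$ task last at least $w_e$ in total, because deleting the other pieces leaves a schedule for that task alone. Summing over tasks counts each batch at most $k_{\max}$ times. Therefore
$$\|z\|/k_{\max}\le\Phi(z)\le\|z\|. \tag{7}$$

The supremum defining $\tau^*$ is attained. If $\|\nu\|=\infty$, take $w/k_{\max}$. Otherwise, the prices form a closed subset of the compact product $\prod_e[0,w_e]$, and $y\mapsto y\cdot\nu$ is continuous there by dominated convergence.

Write $z_I$ for $z$ with its coordinates outside $I$ set to zero.

**Lemma 7 (Rounding).** *For each finite $I\subset\mathcal E$ and $\delta>0$ there is $C<\infty$ such that every task vector $u$ supported on $I$ satisfies*
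$$\Phi(u)\le F(u)\le\Phi(u)+\delta\|u\|+C. \tag{8}$$

*Proof.* The first inequality is the definition of a price. For the second, let $\mathcal U_m=\{0,\dots,m\}^I$ for $m\ge1$, and let
$$\mathcal Y_m=\{y\in\mathbb R_+^I:\ y\cdot v\le F(v)\text{ for all }v\in\mathcal U_m\}.$$
These sets are compact and decreasing. A point of their intersection, extended by zero, is a price because $F$ is nondecreasing. By compactness we can fix $m$ so that every point of $\mathcal Y_m$ is within $\delta$, in each coordinate, of such a price. Since $w\ge1$,
$$\max_{y\in\mathcal Y_m}y\cdot u\le\Phi(u)+\delta\|u\|.$$
By linear programming duality, the left side equals $\sum_{v\in\mathcal U_m}x_vF(v)$ for some $x\ge0$ with $\sum_vx_vv\ge u$. Monotonicity and subadditivity give $F(u)\le\sum_v\lceil x_v\rceil F(v)$. Take $C=\sum_{v\in\mathcal U_m}F(v)$. ∎

Let $L(u)$ be the length of a sweep round with task vector $u$. Combine (5), Lemma 7 and $F(u)\le F(u_I)+\|u_{I^c}\|$. For every finite $I$ and $\delta>0$, this gives a constant $C$ such that
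$$L(u)\le\Phi(u)+\delta\|u\|+(1+\kappa)\|u_{I^c}\|+C\qquad\text{for all task vectors }u. \tag{9}$$

As a supremum of nonnegative linear functions, $\Phi$ is nondecreasing, positively homogeneous and countably subadditive. With (7), this implies, for vectors of finite norm,
$$|\Phi(z)-\Phi(z')|\le\|z-z'\|. \tag{10}$$
Equation (4) follows from (8) and (10).

### A.2 Instability

Suppose an algorithm performs the tasks counted by $u$ entirely within $n$ slots. Delete all other pieces from its batches, and regard each task as belonging to its own request. This shows that $F(u)\le n$, so $y\cdot u\le n$ for every price $y$.

Let $y$ attain $\tau^*$, and let $S_n$ be the total price of the requests arriving in slots $1,\dots,n$. This is a random walk with nonnegative increments of mean $\lambda\tau^*$. All requests that arrive by time $\sigma$ are served in slots $2,\dots,\sigma$, so $S_\sigma\le\sigma-1$. If $\mathbb E\sigma<\infty$, Wald's identity gives
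$$\lambda\tau^*\,\mathbb E\sigma\le\mathbb E\sigma-1,$$
which forces $\lambda\tau^*<1$.

If $\lambda\tau^*>1$, choose a finite $I$ with $\lambda\,y_I\cdot\nu>1$. Under the price $y_I$, the tasks completed by time $n$ are worth at most $n$. By the strong law, the unfinished tasks are worth at least $(\lambda\,y_I\cdot\nu-1)n-o(n)$ almost surely. Each is worth at most $\max_{e\in I}w_e$ and contains an unfinished token. This proves Theorem 1(a). ∎

### A.3 Stability

We state the argument in a form that also covers networks. A request is described by a finite sequence $\omega=(U_1,\dots,U_H)$ of nonzero task vectors, its *layers*, and we set $U_j=0$ for $j>H$. A request that arrives in round $r$ has its layer $j$ served in round $r+j$. Put $\nu_j=\mathbb EU_j$, so that $\nu=\sum_j\nu_j$. A round with task vector $u$ lasts $L(u)\ge1$ slots.

**Proposition 8.** *Let $\Phi$ be any nondecreasing, subadditive, positively homogeneous function on the nonnegative vectors of finite norm, with $\Phi\le\|\cdot\|$. Suppose that (9) holds, that $\|\nu\|<\infty$, and that $\rho:=\lambda\Phi(\nu)<1$. Then $\mathbb E\sigma<\infty$.*

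*Proof.* The hypotheses imply (10). For $r\ge1$, let $L_r$ be the length of round $r$, and let $Z_{r,j}$ be the sum of the $j$th layers of the requests that arrive during it. Set both to zero for $r\le0$. For $r\ge 1$,
$$L_r=L(z_r),\qquad z_r=\sum_{j\ge1}Z_{r-j,j}.$$

The length of a round is known when it starts. Hence, given the history at that moment, $Z_{r,j}$ is a sum of $L_r$ i.i.d. vectors of mean $\lambda\nu_j$. With $M_r=\max_{i\le r}\mathbb EL_i$, we get the coordinatewise bound
$$\mathbb Ez_r\le\lambda M_{r-1}\nu. \tag{11}$$
By (9), $L(u)$ is bounded by an affine function of $\|u\|$. So every $M_r$ is finite, by induction.

**Step 1: The noise is small relative to the round lengths.** Define
$$\bar z_r=\lambda\sum_{j\ge1}L_{r-j}\nu_j,\qquad \xi_r=\big(L_r-\Phi(\bar z_r)\big)^+.$$
We claim that for every $\eta>0$ there is $C_\eta<\infty$ with
$$\mathbb E\xi_r\le\eta M_{r-1}+C_\eta\qquad\text{for all }r\ge1. \tag{12}$$

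Fix $\delta>0$ and a finite $I$ with $\|\nu_{I^c}\|\le\delta$. By (9) and (10),
$$\xi_r\le\delta\|z_r\|+(1+\kappa)\|(z_r)_{I^c}\|+C+\sum_{j,e}w_e\big|Z_{r-j,j,e}-\lambda L_{r-j}\nu_{j,e}\big|.$$
By (11), the first two terms have total expectation at most $\delta\lambda(\|\nu\|+1+\kappa)M_{r-1}$.

For the last sum, choose a finite nonempty set $J$ of pairs $(j,e)$ with $\sum_{(j,e)\notin J}w_e\nu_{j,e}\le\delta$. By the triangle inequality, the pairs outside $J$ contribute at most $2\lambda\delta M_{r-1}$ in expectation.

Now take a pair in $J$ and condition on $L_{r-j}=n$. Its term is the absolute value of a centered sum of $n$ i.i.d. integrable variables. By the $L^1$ law of large numbers, its expectation is at most $\delta n/|J|+C'$, where $C'$ does not depend on $n$ or $r$. So the pairs in $J$ contribute at most $\delta M_{r-1}+|J|C'$. Taking $\delta$ small proves (12).

**Step 2: The expected round lengths are bounded.** Put $\epsilon_j=\lambda\|\nu_j\|$, which is summable. Choose $h\ge1$ with $\epsilon:=\sum_{j>h}\epsilon_j<1-\rho$. Then choose $\theta\in(0,1)$ with
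$$\gamma:=1-\rho\theta^{-h}-\epsilon>0.$$
Split $\bar z_r$ at $j=h$. Since $\sum_{j\le h}\nu_j\le\nu$, the properties of $\Phi$ give
$$L_r\le\rho\max_{1\le j\le h}L_{r-j}+\sum_{j>h}\epsilon_jL_{r-j}+\xi_r. \tag{13}$$

Define the discounted maximum $Y_r=\max_{i\le r}\theta^{r-i}L_i$, which is zero for $r\le0$. For $i\le r$ and $j\ge1$, we have both
$$\theta^{r-i}L_{i-j}\le\theta^{-j}Y_r\qquad\text{and}\qquad\theta^{r-i}L_{i-j}\le Y_{r-j}.$$
Multiply (13), at index $i$, by $\theta^{r-i}$. Use the first bound for $j\le h$ and the second for $j>h$. Maximizing over $1\le i\le r$ gives
$$(1-\rho\theta^{-h})Y_r\le\sum_{j>h}\epsilon_jY_{r-j}+\sum_{i=1}^r\theta^{r-i}\xi_i. \tag{14}$$

Let $K_N=\max_{r\le N}\mathbb EY_r$. It is finite and at least $M_N$. Take expectations in (14) at an index attaining $K_N$, and apply (12):
$$\gamma K_N\le\frac{\eta K_N+C_\eta}{1-\theta}.$$
Neither $\gamma$ nor $\theta$ depends on $\eta$. We may therefore take $\eta=\gamma(1-\theta)/2$, which bounds $K_N$ uniformly in $N$. Hence $M:=\sup_r\mathbb EL_r<\infty$.

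**Step 3: The system empties in finite expected time.** Let $\Xi_r$ be the multiset of pairs $(\omega,j)$ that records the description and current layer of each request present at the start of round $r$. This is a Markov chain on a countable set, and $L_r$ is a function $L(\Xi_r)$ of it.

From any state, a long enough run of slots without arrivals leads to the empty state, and the empty state has a self-loop. So the chain is irreducible and aperiodic on the states reachable from the empty state.

The expected number of copies of $(\omega,j)$ in $\Xi_r$ is at most $\lambda M\,\mathbb P(\omega)$. Over all $\omega$ and $j\le H(\omega)$, these bounds sum to $\lambda M\,\mathbb EH\le\lambda M\|\nu\|<\infty$. Hence there is a finite set of pairs such that, for every $r$, $\Xi_r$ contains a pair outside it with probability at most $1/4$. By Markov's inequality, $\Xi_r$ has more than $4\lambda M\,\mathbb EH$ elements with probability at most $1/4$.

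Thus one finite set of states has probability at least $1/2$ at every $r$. This rules out transience and null recurrence, so $\Xi_r$ converges in law to a stationary distribution $\pi$. Fatou's lemma gives $\sum_x\pi(x)L(x)\le M$.

The expected number of visits to $x$ in one cycle from the empty state is $\pi(x)/\pi(\emptyset)$. Therefore $\mathbb E\sigma\le M/\pi(\emptyset)<\infty$. ∎

*Proof of Theorem 1(b).* If $\lambda\tau^*<1$, then $\|\nu\|<\infty$ by (7). Apply Proposition 8, with the $j$th task of a request as its $j$th layer. ∎

*Proof of Theorem 3.* For instability, apply Section A.2 to the tasks of a server that attains $\tau^*_{\rm net}$.

For stability, let a type be a pair $(q,e)$, and put
$$\|z\|=\sum_q\|z^q\|,\qquad \Phi(z)=\max_q\Phi_q(z^q),$$
where each server uses its own weights. This $\Phi$ has the properties required in Proposition 8. Inequality (9) holds because it holds at each server. Also $\|\nu\|<\infty$, by (7) at each server.

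Place a task in layer $j$ if the longest precedence chain of tasks ending at it has $j$ elements. By induction on $j$, a synchronized sweep serves exactly layer $j$ of a request in the $j$th round after its arrival. Proposition 8 applies. ∎

## Appendix B. Proof of Theorem 2

**Comparison with $\tau^*$.** By (1), for $1\le b\le b_{\max}$,
$$t_b-\alpha b=c\Big(1-\frac b{b_{\max}}\Big)+a\Big(\Big\lceil\frac b{b_0}\Big\rceil-\frac b{b_0}\Big)\in[0,t_1).$$
So charging $\alpha$ per token is a price, and $0\le\beta<t_1/k$. Charging $t_1/k$ per task is also a price. Hence
$$\tau^*\ge\max\{\alpha(m_p+m_d),\ t_1(1+m_d)/k\},$$
which gives $\tau_{\rm wc}<2\tau^*$.

If $k=b_{\max}$, then $\beta=0$. In that case $b_{\max}$ tasks of size $p$ can be run together in time $p\bar t$. So no price exceeds $\alpha$ per token, and $\tau^*=\tau_{\rm wc}$.

**Stability.** Choose an integer $h\ge1$ such that
$$\rho:=\lambda\big(\tau_{\rm wc}+\bar t\,\mathbb E(1+v_d-h)^+\big)<1.$$
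When the server is free, let request $i$ have $x_i$ unfinished tokens and $R_i$ unfinished tasks. Set
$$V=\sum_i\big(\alpha x_i+\beta R_i+\bar t\,(R_i-h)^+\big).$$
Arrivals add $\rho$ to $V$ per slot in expectation.

Consider a work-conserving batch of load $b$. If $b<b_{\max}$, each of its pieces completes a task, since otherwise the piece could be extended. There are three cases.

1. If $b=b_{\max}$, the batch removes at least $\alpha b_{\max}=t_b$ from $V$.
2. If $b<b_{\max}$ and there are $k$ pieces, it removes at least $\alpha b+\beta k\ge t_b$.
3. If $b<b_{\max}$ and there are fewer than $k$ pieces, it contains every request present. If some $R_i>h$, it removes at least $\bar t\ge t_b$. Otherwise, call it *exceptional*.

The conditional expected change of $V$ over a batch is therefore at most
$$-(1-\rho)t_b+\bar t\cdot\mathbf 1\{\text{the batch is exceptional}\}. \tag{15}$$

From the start of an exceptional batch, the next $h\bar t$ slots have no arrival with probability $p_0=\mathbb P(A_1=0)^{h\bar t}>0$. On that event, the batch leaves fewer than $k\le b_{\max}$ requests, all decoding. Each later batch serves all of them, and the system empties within $h$ batches in total.

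Apply this at the exceptional batches numbered $1,h+1,2h+1,\dots$. The probability that more than $ih$ exceptional batches occur before $\sigma$ is at most $(1-p_0)^i$. Their expected number is thus at most $h/p_0$.

The server is busy in slots $2,\dots,\sigma$, and $\mathbb EV=\rho$ after slot 1. Sum (15) over the first $n$ batches, stopped at $\sigma$. Using $V\ge0$ and letting $n\to\infty$,
$$(1-\rho)\,\mathbb E[\sigma-1]\le\rho+\bar t\,h/p_0<\infty.$$

**Tightness.** For an integer $m\ge4$, take
$$c=0,\quad a=1,\quad k=m,\quad b_0=m^2,\quad b_{\max}=m^3.$$
Let $s=m^2-m+1$, $v_p=ms$ and $v_d=m(m-1)$. Each request has $m^3$ tokens, so $\tau^*\ge\alpha m^3=m$. Treated as independent, its tasks fit into $m$ one-slot batches, each with $s$ prefill tokens and $m-1$ decode tokens. Hence $\tau^*=m$.

Suppose a work-conserving algorithm serves $N$ requests by time $\sigma$. At most $N$ batches have load $b_{\max}$, and every other batch with a prefill piece finishes a prompt. So at most $2N$ batches contain prefill tokens. They last at least $Nms/b_0\ge N(m-1)$ slots in total, and they carry at most $2N(m-1)$ decode tokens.

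At least $N(m-2)(m-1)$ decode tokens remain. They require at least $N(m-2)(m-1)/m\ge N(m-3)$ further batches. Thus $\sigma-1\ge(2m-4)N$.

By Wald's identity, stability requires $\lambda(2m-4)<1$, that is, $\lambda\tau^*<m/(2m-4)$. This bound tends to $1/2$ as $m\to\infty$. ∎

## Appendix C. Proof of Proposition 4

Every schedule gives a feasible pair $(f,g)$ whose cost telescopes to the length of the schedule. So $\Lambda(u)\le F(u)$. We now round an optimal solution.

**Batches.** View $g$ as a flow out of $(0,0)$ on the arcs $(i,b)\to(i+1,b+x)$. It decomposes into at most $kb_{\max}^2$ weighted paths. Each path lists the piece sizes of a feasible batch, and its cost is that batch's duration. Round the weights up. This adds at most $kb_{\max}^2\bar t$ to the cost.

**Pieces.** View $f$ as a flow on the arcs $p\to p-x$. Its path decomposition gives, for each $p$, a weighted family of ways to cut a task of size $p$, with total weight $u_p$.

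A cutting with $n_x$ pieces of size $x$ is a point of the hyperplane $\sum_xxn_x=p$ in $\mathbb R^{b_{\max}}$. By Carathéodory's theorem, we can reduce each family to at most $b_{\max}$ cuttings without changing its total weight or its piece counts. Round these weights down. At most $b_{\max}$ tasks of each size present are left uncovered, and we run them one at a time by shortest schedules.

**Assembly.** By the last constraint of the program, the batches have enough places of each size for the pieces of the covered tasks. Fill these places arbitrarily and delete the unused ones. Merge pieces of one task that fall in the same batch, and assign each task's tokens to its pieces in the order of the batches. The result is a feasible schedule with
$$G(u)\le\Lambda(u)+kb_{\max}^2\bar t+b_{\max}\sum_{p:\,u_p>0}w_p.$$
So (5) holds with $\kappa=b_{\max}+kb_{\max}^2\bar t$. All steps take polynomial time; a shortest schedule for a single task is found by dynamic programming.

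For fixed $\bar p$, we have shown that $F-\Lambda$ is bounded. The function $\Lambda$ is continuous and positively homogeneous, so (4) gives $\Phi=\Lambda$ on vectors supported on sizes at most $\bar p$. ∎

## Appendix D. Proofs of Theorem 5 and Corollary 6

**Lemma 9 (Sliding window).** *Let $k\ge2$, $n\ge1$ and $1\le b\le b_{\max}$. Any collection of at most $n(k-1)+1$ tasks with total size at most $nb$ can be completed in at most $n$ batches, each with at most $k$ pieces and $b$ tokens.*

*Proof.* Allow tasks of size zero. By adding such tasks and enlarging one task, assume there are exactly $N=n(k-1)+1$ tasks, with sizes $x_1\le\dots\le x_N$ summing to $nb$. The case $n=1$ is immediate.

For $n\ge2$, the $k-1$ smallest sizes sum to at most $(k-1)nb/N\le b$. The $k$ largest sum to at least $knb/N\ge b$. Let $i$ be the least index with $x_i+\dots+x_{i+k-1}\ge b$. Then $x_i+\dots+x_{i+k-2}\le b$. For $i=1$ this was just shown, and for $i>1$ it follows from the minimality of $i$.

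Form a batch from these $k-1$ whole tasks, and fill it to $b$ tokens from task $i+k-1$. There remain $(n-1)(k-1)+1$ tasks of total size $(n-1)b$, and induction applies. ∎

For a vector $z$ indexed by size, let $N(z)=\sum_pz_p$ and $W(z)=\sum_ppz_p$. Lemma 9, equation (4) and truncation give
$$\Phi(z)\le t_b\max\Big\{\frac{N(z)}{k-1},\frac{W(z)}b\Big\},\qquad1\le b\le b_{\max}. \tag{16}$$

**Part (a).** Apply (16) to $\mu+m_d\mathbf 1_1$ with $b=b_{\max}$. This gives $\tau^*\le\alpha(m_p+m_d)$. The price of $\alpha$ per token gives the reverse inequality.

**Part (b).** Consider a batch with piece sizes $x_1,\dots,x_j$, where $j\le k$, and let $m=\lceil\sum_ix_i/b_0\rceil$. Note that $\lceil x/s\rceil=1+\lfloor(x-1)/s\rfloor$, and that $j+\lfloor(mb_0-j)/s\rfloor$ is nondecreasing in $j$. Therefore
$$\sum_i\Big\lceil\frac{x_i}s\Big\rceil\le k+\Big\lfloor\frac{mb_0-k}s\Big\rfloor=k+\Big\lceil\frac{(m-1)b_0}s\Big\rceil\le k+(m-1)\Big\lceil\frac{b_0}s\Big\rceil.$$
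Under (6), it follows that
$$\frac{t_1}k\sum_i\Big\lceil\frac{x_i}s\Big\rceil\le t_1+(m-1)a, \tag{17}$$
and the right side is the duration of the batch. Since $x\mapsto\lceil x/s\rceil$ is subadditive, $y_p=(t_1/k)\lceil p/s\rceil$ is a price. This proves the lower bound.

For equality, let $n_p=\lceil p/s\rceil$ and write
$$\mu+m_d\mathbf 1_1=\sum_p\mu_p\big(\mathbf 1_p+(k-1)n_p\mathbf 1_1\big)+\big(m_d-(k-1)\mathbb En_{v_p}\big)\mathbf 1_1.$$
The last coefficient is nonnegative by hypothesis. The vector $\mathbf 1_p+(k-1)n_p\mathbf 1_1$ fits into $n_p$ batches of load at most $b_0$, and $\Phi(\mathbf 1_1)\le t_1/k$. Subadditivity gives the matching upper bound.

**Part (c), lower bound.** By duality, there are $\alpha_p,\alpha_d\ge0$ with $\alpha_pm_p+\alpha_dm_d=\tau_H$ such that charging $\alpha_p$ per prefill token and $\alpha_d$ per decode token charges no shape more than its time. We show that the same holds for every feasible batch, so that these charges define a price.

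Let the batch have $x$ prefill tokens and $j$ decode tokens, and let $m=\lceil(x+j)/b_0\rceil$. If $j=k$, the batch has shape $\mathsf D$. Otherwise, $(x,j)\le(mb_0-j,j)$, which is a convex combination of $(mb_0,0)$ and $(mb_0-k+1,k-1)$.

The first point is a multiple of $\mathsf A$, so it is charged at most $\alpha mb_0\le t_{mb_0}$. The second is a convex combination of $\mathsf B$ and $\mathsf C$. Since $t_{mb_0}$ is affine in $m$, it too is charged at most $t_{mb_0}$. Hence $\tau^*\ge\tau_H$.

**Part (c), upper bound.** Take an optimal combination of shapes. Let $n_D$ be the weight of $\mathsf D$, and put
$$\tau'=\tau_H-t_1n_D,\qquad d=(m_d-kn_D)^+,\qquad z=\mu+d\,\mathbf 1_1.$$
Then $\tau^*\le\Phi(z)+t_1n_D$. It suffices to prove that $\Phi(z)\le\tau'+t_1/(k-1)$.

Shapes $\mathsf A,\mathsf B,\mathsf C$ together carry at least $m_p$ prefill tokens and $d$ decode tokens. Each has at most $k-1$ decode tokens. Each, with load $b$, takes time $c+ab/b_0\ge\max\{t_1,\alpha b\}$. Hence
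$$\tau'\ge\max\Big\{\alpha W(z),\ \frac{t_1d}{k-1},\ \frac{aW(z)}{b_0}+\frac{cd}{k-1}\Big\}. \tag{18}$$

Call $(k-1)W/N$ the *width* of a nonzero vector. If $z$ has width at least $b_{\max}$, then (16) gives $\Phi(z)\le\alpha W(z)$. If it has width at most $b_0$, then (16) gives $\Phi(z)\le t_1(1+d)/(k-1)$. In both cases (18) finishes the proof.

Suppose the width lies strictly between these values. Define the linear function
$$\psi=\frac{cN}{k-1}+\frac{aW}{b_0}.$$
For a vector $z'$ of width $\ell\le b_{\max}$, inequality (16) with $b=b_0\lceil\ell/b_0\rceil$ gives
$$\Phi(z')\le\psi(z')+a\Big(\Big\lceil\frac\ell{b_0}\Big\rceil-\frac\ell{b_0}\Big)\frac{N(z')}{k-1}. \tag{19}$$

Across the two-dimensional cone spanned by $\mathbf 1_1$ and $\mu$, the width increases from $k-1<b_0$ to $(k-1)m_p$. So $z=z'+z''$ within this cone, where $z'$ is zero or has width $b_0$, and $z''$ has width $\min\{b_{\max},(k-1)m_p\}$.

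The error term in (19) vanishes for $z'$. It also vanishes for $z''$ if its width is $b_{\max}$. Otherwise $z''=f\mu$ with $f\le1$, and the error is at most $a/(k-1)$. Therefore, by (18),
$$\Phi(z)\le\frac{aW(z)}{b_0}+\frac{c(1+d)+a}{k-1}\le\tau'+\frac{t_1}{k-1}.$$
This completes the proof of Theorem 5. ∎

*Proof of Corollary 6.* Give $\mathsf C$ the weight $m_p/s$ and $\mathsf D$ the weight $(m_d-(k-1)m_p/s)/k$. This shows that $\tau_H\le t_1(m_d+m_p/s)/k$. By (17), a shape with $x$ prefill tokens and $j$ decode tokens takes time at least $t_1(j+x/s)/k$, which gives the reverse inequality.

The bound on $\tau^*-\tau_H$ now follows from Theorem 5(b). It is positive unless $s$ divides $v_p$ almost surely, and in that case the equality condition of Theorem 5(b) holds. The last assertion follows from Theorem 1(a). ∎
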